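# ORTHOGONAL SERIES DENSITY ESTIMATION FOR STRONGLY MIXING MARKOV CHAINS: EXPONENTIAL INEQUALITIES AND THE COST OF SELECTING TERMS

Claude

*Autonomous unpublished manuscript*

## Summary

The observations are a function of a stationary strongly mixing Markov chain. The chain need not be irreducible or absolutely regular, and it need not have a spectral gap. Two exponential inequalities are proved for such chains. If the mixing coefficients are summable, centered sums obey Bernstein's inequality with an integrable weight attached to the states. At any mixing rate, averages of bounded functions have exponential tails once one random variable, the same for all functions, is subtracted.

For every mixing rate, this gives the minimax order of the largest error among $M$ estimated coefficients of a uniformly bounded orthonormal basis that is defined on a probability space and contains the constant function. Under summability, selecting $s$ out of $M$ uniformly bounded terms adds $O(s\log(eM/s)/n)$ to the integrated mean square error of a marginal or bivariate density estimate. This is the bound for independent data, and $M$ is unrestricted. Under summability, the bracketing central limit theorem of Doukhan, Massart and Rio also holds for these chains with strong mixing in place of absolute regularity.

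*AMS subject classification:* Primary 62G07; Secondary 60E15, 60F17, 60J05.

*Key words and phrases:* Density estimation, strong mixing, Markov chain, Bernstein inequality, term selection, bracketing entropy.

## 1. Introduction

Let $f$ be a square integrable probability density with respect to a $\sigma$-finite measure $\mu$ on a standard Borel space. Let $\{\phi_j,\ j\ge0\}$ be an orthonormal basis of $L^2(\mu)$, and write $f=\sum_j\theta_j\phi_j$. The series method of Čencov [6] (see also Schwartz [24] and Kronmal and Tarter [14]) replaces $\theta_j$ by

$$\hat\theta_j=n^{-1}\sum_{t=1}^n\phi_j(X_t)\tag{1.1}$$

and retains finitely many terms. Ahmad [2] considered stationary observations with summable strong mixing coefficients and bases satisfying

$$|\phi_j|\le C(j+1)^{-\gamma},\qquad 0\le\gamma<\tfrac12 .\tag{1.2}$$

He showed that the first $q$ terms have integrated variance $O(q^{1-2\gamma}/n)$. He also treated the density of $(X_1,X_2)$ and, as an example, Markov chains under Doeblin's condition.

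Covariance bounds suffice when the terms are fixed in advance. When the terms are chosen from $M$ candidates by looking at the data, all $M$ errors must be controlled together, and in several dimensions $M$ is exponential in the dimension. For independent data the cost is a factor $\log M$. For absolutely regular data, coupling with independent blocks serves the same purpose (Doukhan, Massart and Rio [12], Viennet [26], Deb and Mukherjee [7]).

Strong mixing provides no such coupling. At geometric rates there is the Bernstein inequality of Merlevède, Peligrad and Rio [17]. Dedecker, Kroll, Merlevède and Wendler [8] derived from it a bracketing central limit theorem with an extra logarithmic factor. At polynomial rates the tail bounds contain a polynomial remainder for each function (Rio [22], Chapter 6; Lovas and Tukora [16]), so a union bound reaches only polynomially many terms. Accordingly, the conditions of Andrews and Pollard [4] involve bracketing numbers rather than their logarithms. Exponential inequalities for Markov chains generally rest on a spectral gap (Lezaud [15], Paulin [20]) or on regeneration (Adamczak [1]).

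We show that, for Markov chains, strong mixing alone is enough. Throughout, $\{\xi_t\}$ is a stationary Markov chain in a standard Borel space, with marginal law $\pi$, and

$$X_t=H(\xi_t)\tag{1.3}$$

for a measurable map $H$. Thus $\{X_t\}$ may be the chain itself or a hidden Markov sequence. Let $\alpha(k)$ be the supremum of $|\mathrm P(A\cap B)-\mathrm P(A)\mathrm P(B)|$ over $A\in\sigma(\xi_t,t\le0)$ and $B\in\sigma(\xi_t,t\ge k)$. By the Markov property it is enough to take $A\in\sigma(\xi_0)$ and $B\in\sigma(\xi_k)$. The only assumption on the dependence is

$$\alpha(k)\le a_k,\qquad 1=a_0\ge a_1\ge\cdots,\qquad a_k\to0 .\tag{1.4}$$

Put $\Lambda_q=\sum_{k<q}a_k$ and $\Lambda=\sum_{k\ge0}a_k$. Our rates are expressed through

$$R_n(\ell)=\min_{1\le q\le n}\Big\{\frac{q\ell}{n}+\frac{\Lambda_q}{q}\Big\},\qquad \ell\ge1 .\tag{1.5}$$

The following example shows that (1.4) goes beyond absolute regularity and spectral gaps. Take an infinite sequence of fair bits, and at each step redraw each bit independently with probability $1/2$. The maximal correlation at lag $k$ is $2^{-k}$. By the strong law, however, the joint law at times $0$ and $k$ is singular to the product law. Adjoin an independent chain whose mixing coefficients are of exact order $k^{-a}$. Mixing coefficients of independent sequences are subadditive (Bradley [5]), so the pair has $\alpha(k)\asymp k^{-a}$. It is not absolutely regular, and it has no spectral gap.

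For a fixed irreducible chain, regeneration does relate polynomial rates of strong mixing and of absolute regularity ([22], Chapter 9). The constants then depend on the chain, whereas ours depend only on $\{a_k\}$.

Section 2 contains the exponential inequalities. They are applied to the marginal density in Section 3, where a lower bound is also given, and to bivariate and higher densities in Section 4. Section 5 deals with asymptotic normality.

We write $\pi_n(g)=n^{-1}\sum_{t=1}^ng(\xi_t)$ and $G_n(g)=\sqrt n\,\{\pi_n(g)-\pi(g)\}$. From now on $C$ denotes an absolute constant whose value may change.

## 2. Exponential inequalities for strongly mixing chains

LEMMA 2.1. *Let $\zeta,\zeta'$ have the same law $\pi$, and let $\alpha$ be the strong mixing coefficient between $\sigma(\zeta)$ and $\sigma(\zeta')$. There is a measurable function $b$ with $0\le b\le1$ and $\pi(b)\le\alpha$ such that, for all $u,v\in L^2(\pi)$,*

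$$|\mathrm{Cov}(u(\zeta),v(\zeta'))|\le26\,\pi(u^2b)^{1/2}\pi(v^2b)^{1/2}.\tag{2.1}$$

*Remark* 2.1. Under absolute regularity such weights go back to Delyon, and Viennet [26] used them in density estimation. The vector covariance bound in the proof below is due in substance to Dehling [9] and to Merlevède, Peligrad and Utev [18]. The passage from it to a weight is the Grothendieck–Pietsch factorization argument (Pisier [21]). Alon et al. [3] used a related idea to obtain a spectral gap in a graph after deleting a few vertices.

PROOF OF LEMMA 2.1. If $\alpha=0$, take $b=0$. Otherwise let $\mathcal B=\{b:0\le b\le1,\ \pi(b)\le\alpha\}$, a convex weak* compact subset of $L^\infty(\pi)$. For square integrable maps $U,V$ into Euclidean space $\mathbb R^m$, put

$$c(U,V)=\sum_i\mathrm{Cov}(U_i(\zeta),V_i(\zeta')),\qquad N(U)^2=\max_{b\in\mathcal B}\pi(|U|^2b).$$

We first show that

$$|c(U,V)|\le13\,N(U)N(V).\tag{2.2}$$

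Scalar functions bounded by 1 have covariance at most $4\alpha$ in modulus (Ibragimov [13]). Grothendieck's inequality [21] states that if $|\sum c_{ij}s_it_j|\le1$ for all $s_i,t_j\in[-1,1]$, then $|\sum c_{ij}\langle x_i,y_j\rangle|\le2$ for all vectors $x_i,y_j$ in a Euclidean unit ball. Apply it to $c_{ij}=\mathrm P(\zeta\in A_i,\zeta'\in B_j)-\pi(A_i)\pi(B_j)$ for finite partitions $\{A_i\}$ and $\{B_j\}$, and approximate by simple functions. This gives

$$|c(U,V)|\le8\alpha\sup|U|\,\sup|V|.$$

Let $r=\inf\{x\ge0:\pi(|U|>x)\le\alpha\}$, $U''=U1\{|U|>r\}$ and $U'=U-U''$. Since $\pi(|U|>r)\le\alpha\le\pi(|U|\ge r)$, we have

$$\sqrt\alpha\,\sup|U'|\le N(U),\qquad \pi(|U''|^2)\le N(U)^2,\qquad \pi(|U''|)\le\sqrt\alpha\,N(U).$$

Split $V$ in the same way. In units of $N(U)N(V)$, the term $|c(U',V')|$ is at most 8, each of the two mixed terms is at most 2, and $|c(U'',V'')|$ is at most 1. This proves (2.2).

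Now take finitely many pairs $(u_i,v_i)$, and set

$$\Phi_i(b)=13\,\pi((u_i^2+v_i^2)b)-\mathrm{Cov}(u_i(\zeta),v_i(\zeta')).$$

Given a probability vector $(p_i)$, apply (2.2) to $U=(\sqrt{p_i}u_i)$ and $V=(\sqrt{p_i}v_i)$. If $b$ is the average of the maximizers defining $N(U)$ and $N(V)$, then $\sum p_i\Phi_i(b)\ge0$. The $\Phi_i$ are affine and weak* continuous. By the minimax theorem, some $b\in\mathcal B$ therefore makes all of them nonnegative. By compactness, one $b$ serves for all pairs in $L^2(\pi)$. Replacing $(u,v)$ by $(xu,\pm v/x)$ and optimizing over $x>0$ gives (2.1). QED.

Let $b_k$ be the function attached by Lemma 2.1 to $(\xi_0,\xi_k)$. When $\Lambda<\infty$, define

$$W=1+\sum_{k\ge1}b_k,\qquad \|g\|_W^2=\pi(g^2W).\tag{2.3}$$

Then $\pi(W)\le\Lambda$. We set $W=1$ on the null set where the series diverges.

THEOREM 2.1. *Assume that $\Lambda<\infty$. If $\pi(g_t)=0$ and $|g_t|W\le1/100$ for $t=1,\dots,n$, then*

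$$\mathrm E\exp\Big\{\sum_{t=1}^ng_t(\xi_t)\Big\}\le\exp\Big\{40\sum_{t=1}^n\|g_t\|_W^2\Big\}.\tag{2.4}$$

*In particular, if $\pi(g)=0$ and $|g|W\le m$, then for $x>0$*

$$\mathrm P\Big(\sum_{t=1}^ng(\xi_t)\ge x\Big)\le\exp\Big\{-\min\Big(\frac{x^2}{160\,n\|g\|_W^2},\ \frac{x}{200\,m}\Big)\Big\}.\tag{2.5}$$

*Remark* 2.2. Functions that are not centered are handled by subtracting a multiple of $\chi=W^{-1}/\pi(W^{-1})$ rather than a constant. Put $g^\circ=g-\pi(g)\chi$. The function $\pi(g)\chi$ is the orthogonal projection of $g$ on $\chi$ for the norm $\|\cdot\|_W$. Hence

$$\pi(g^\circ)=0,\quad \|g^\circ\|_W\le\|g\|_W,\quad \sup|g^\circ|W\le2\sup|g|W,\quad |G_n(g-g^\circ)|\le\|g\|_W\,Z_n,\tag{2.6}$$

where $Z_n=|G_n(\chi)|/\|\chi\|_W$ does not depend on $g$. By (2.1), $\mathrm EG_n(\chi)^2\le52\|\chi\|_W^2$, so $\mathrm EZ_n\le8$.

PROOF OF THEOREM 2.1. Put $h_t=e^{g_t}-1$ and $V=\sum_t\|g_t\|_W^2$. Then

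$$|h_t|\le1.01|g_t|,\qquad |h_t|W\le1/99,\qquad 0\le\pi(h_t)\le\|g_t\|_W^2 .$$

Let $F_t=\prod_{s\le t}(1+h_s(\xi_s))$, with $F_0=1$. Let $A_t=\mathrm EF_t$ and $A_t^*=\max_{0\le s\le t}A_s$. Define bounded functions $p_t,y_t,z_t$ by

$$p_t(\xi_t)=\mathrm E[F_{t-1}\mid\xi_t],\qquad y_t=\frac{p_t-A_{t-1}}{A^*_{t-1}},\qquad z_t=\frac{h_tp_t}{A^*_{t-1}}=h_t\Big(\frac{A_{t-1}}{A_{t-1}^*}+y_t\Big).$$

We have $F_{t-1}=1+\sum_{s<t}F_{s-1}h_s(\xi_s)$. For $s<t$, the variables $F_{s-1}$ and $\xi_t$ are conditionally independent given $\xi_s$. Hence, for bounded $u$,

$$\pi(y_tu)=\frac{\mathrm{Cov}(F_{t-1},u(\xi_t))}{A^*_{t-1}}=\sum_{s<t}\frac{A^*_{s-1}}{A^*_{t-1}}\,\mathrm{Cov}(z_s(\xi_s),u(\xi_t)).\tag{2.7}$$

The ratios in the last sum are at most 1. Take $u=u_t=y_t/W$, sum over $t$, and put

$$Q^2=\sum_t\pi(y_t^2/W)=\sum_t\|u_t\|_W^2<\infty .$$

Lemma 2.1 and the Cauchy–Schwarz inequality over the pairs $s<t$ give

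$$Q^2\le26\sum_{s<t}\pi(z_s^2b_{t-s})^{1/2}\pi(u_t^2b_{t-s})^{1/2}\le26\Big(\sum_s\|z_s\|_W^2\Big)^{1/2}Q .$$

The second expression for $z_s$ shows that

$$\|z_s\|_W\le1.01\|g_s\|_W+\tfrac1{99}\,\pi(y_s^2/W)^{1/2}.$$

Therefore $Q\le26(1.01\sqrt V+Q/99)$, and so

$$Q\le36\sqrt V .\tag{2.8}$$

Finally, $A_t-A_{t-1}=\pi(h_tp_t)$ and $A_t^*-A_{t-1}^*\le(A_t-A_{t-1})_+$. Thus

$$\log\frac{A_t^*}{A_{t-1}^*}\le|\pi(z_t)|\le\pi(h_t)+|\pi(h_ty_t)|\le\|g_t\|_W^2+1.01\|g_t\|_W\,\pi(y_t^2/W)^{1/2}.$$

Summing over $t$ and using (2.8), we obtain $\log A_n\le V+1.01\sqrt V\,Q\le40V$, which is (2.4).

For (2.5), take $g_t=\lambda g$ with $\lambda=\min\{x/(80n\|g\|_W^2),\,1/(100m)\}$ and apply Markov's inequality. QED.

The next theorem needs no summability. The variable $\Delta$ in it takes over the role of the coupling error in arguments based on absolute regularity.

THEOREM 2.2. *For each $1\le q\le n$ there is a random variable $\Delta\ge0$ with*

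$$\mathrm E\Delta\le\frac{2q}n+1000\,\frac{\Lambda_q}q,\qquad \mathrm{Var}\,\Delta\le C\,\frac{\Lambda_n}n,$$

*such that every measurable $\phi$ with $|\phi|\le1$ satisfies*

$$\mathrm E\exp\Big\{\frac n{4q}\big(|\pi_n(\phi)-\pi(\phi)|-\Delta\big)\Big\}\le2 .\tag{2.9}$$

PROOF. First let $\{Y_i\}$ be any stationary Markov chain, with marginal law $\nu$, transition operator $T$ and mixing coefficient $\alpha$ at lag one. Let $b$ be the function attached by Lemma 2.1 to $(Y_1,Y_2)$. We claim that, if $|g|\le1$ and $\nu(g)=0$, then

$$\mathrm E\exp\sum_{i=1}^N\{g(Y_i)-52\,b(Y_i)\}\le\exp\{N(3\nu(g^2)+425\alpha)\}.\tag{2.10}$$

Put $D=e^{g-52b}$ and $\psi=\sqrt D$. Then

$$52Db\le1,\qquad (D-1)^2\le3,\qquad \nu(D)\le\min\{e,\,1+\nu(g^2)\}.$$

For a unit vector $u\in L^2(\nu)$, let $c=\nu(\psi u)$, so that $c^2\le e$, and put

$$J(u)=c^2+26\,\nu((\psi u-c)^2b).$$

By Lemma 2.1 and Cauchy–Schwarz, $|\langle\psi u,T\psi v\rangle|\le J(u)^{1/2}J(v)^{1/2}$ for unit vectors $u,v$. Since $\psi u-c=\psi(u-c\psi)+c(D-1)$,

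$$J(u)\le c^2+\nu((u-c\psi)^2)+156c^2\alpha=1+c^2\{\nu(D)-1+156\alpha\}\le1+3\nu(g^2)+425\alpha .$$

The last quantity therefore bounds the operator norm of $\psi T\psi$. The left side of (2.10) equals $\langle\psi,(\psi T\psi)^{N-1}\psi\rangle$, and the claim follows.

Now cut $\xi_1,\dots,\xi_n$ into consecutive blocks of length $q$, with fewer than $q$ terms left over. The odd blocks form a stationary Markov chain whose mixing coefficient at lag $k$ is at most $a_{kq}$. So do the even blocks. Let $S_1$ and $S_2$ be the sums of $b$ over the two sets of blocks, and define

$$\Delta=\frac{4q}n\Big\{26(S_1+S_2)+\frac12+216\,\frac{n\Lambda_q}{q^2}\Big\}.$$

Let $g$ be the sum of $\phi-\pi(\phi)$ over a block, divided by $2q$. Then $|g|\le1$, and Ibragimov's inequality gives $\nu(g^2)\le2\Lambda_q/q$. Also $a_q\le\Lambda_q/q$. Apply (2.10) to $\pm g$ on each of the two chains, and combine the two bounds by Cauchy–Schwarz. There are at most $n/q$ blocks in all, and the leftover terms add at most $1/2$ to the exponent. This proves (2.9).

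The bound on $\mathrm E\Delta$ follows from $\mathrm E(S_1+S_2)\le na_q/q$. Since $0\le b\le1$, its variance is at most $a_q$ and its covariance at lag $k$ is at most $a_{kq}$. Hence

$$\mathrm{Var}\,S_i\le3\,\frac nq\sum_{1\le k\le n/q}a_{kq}\le\frac{3n\Lambda_n}{q^2},$$

which gives the bound on $\mathrm{Var}\,\Delta$. QED.

## 3. Mean square properties of the marginal density

Let $X_t$ have density $f$, and fix $1\le s\le M$. Let $\hat S$ index the $s$ largest of $|\hat\theta_0|,\dots,|\hat\theta_{M-1}|$, and put

$$\hat f_s=\sum_{j\in\hat S}\hat\theta_j\phi_j,\qquad \sigma_s^2=\min_S\sum_{j\notin S}\theta_j^2 .\tag{3.1}$$

The minimum is over subsets $S$ of $\{0,\dots,M-1\}$ of size $s$, and the sum includes all $j\ge M$. Computing $\hat f_s$ requires no knowledge of the mixing coefficients.

THEOREM 3.1. *Assume (1.3), (1.4), and that $|\phi_j|\le B$ for $j<M$. With $\ell=\log(eM/s)$,*

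$$\mathrm E\max_{j<M}|\hat\theta_j-\theta_j|\le CB\min\{1,R_n(\log eM)\},\tag{3.2}$$

$$\mathrm E\int(\hat f_s-f)^2d\mu\le3\sigma_s^2+CB^2s\Big\{R_n(\ell)^2+\frac{\Lambda_n}n\Big\}.\tag{3.3}$$

*If further $\Lambda<\infty$, then*

$$\mathrm E\int(\hat f_s-f)^2d\mu\le3\sigma_s^2+CB^2\Lambda\,\frac{s\log(eM/s)}n .\tag{3.4}$$

*Remark* 3.1. For every sequence (1.4), $R_n(\ell)\to0$ if and only if $\ell/n\to0$. Thus $e^{o(n)}$ coefficients can be estimated together however slowly the chain mixes. If $a_k=(k+1)^{-a}$ and $1\le\ell\le n/2$, then

$$R_n(\ell)\asymp\begin{cases}(\ell/n)^{1/2},&a>1,\\ \{(\ell/n)\log(n/\ell)\}^{1/2},&a=1,\\ (\ell/n)^{a/(1+a)},&0<a<1.\end{cases}$$

For $s=M$, (3.4) has the order of Ahmad's bound with $\gamma=0$.

PROOF OF THEOREM 3.1. Let $e_j=\hat\theta_j-\theta_j$ and $E_s=\max_{|S|=s}(\sum_{j\in S}e_j^2)^{1/2}$. Take $q$ attaining $R_n(\ell)$, take $\Delta$ from Theorem 2.2, and put

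$$U_j=\frac n{4q}\big(|e_j|/B-\Delta\big)_+ .$$

Then $\mathrm Ee^{U_j}\le3$. Since $x^2\le e^x$ for $x\ge0$,

$$\mathrm E\max_{|S|=s}\sum_{j\in S}U_j^2\le2s\ell^2+2\sum_{j<M}\mathrm E(U_j-\ell)_+^2\le2s\ell^2+6Me^{-\ell}\le5s\ell^2 .$$

Now $|e_j|\le B(\Delta+4qU_j/n)$, so

$$\mathrm EE_s\le CB\sqrt s\,R_n(\ell),\qquad \mathrm EE_s^2\le CB^2s\{R_n(\ell)^2+\Lambda_n/n\}.\tag{3.5}$$

The case $s=1$, together with $|e_j|\le2B$, gives (3.2).

Let $S$ attain $\sigma_s$, and write $|x|_A$ for the Euclidean norm of a sequence restricted to $A$. By the definition of $\hat S$,

$$|\theta|_{S\setminus\hat S}\le|\hat\theta|_{S\setminus\hat S}+E_s\le|\hat\theta|_{\hat S\setminus S}+E_s\le\sigma_s+2E_s .$$

Hence

$$\int(\hat f_s-f)^2d\mu\le E_s^2+\sigma_s^2+(\sigma_s+2E_s)^2\le3\sigma_s^2+9E_s^2,$$

and (3.3) follows from (3.5).

If $\Lambda\ell\le n$, the choice $q=\lceil(\Lambda n/\ell)^{1/2}\rceil$ gives $R_n(\ell)\le3(\Lambda\ell/n)^{1/2}$. Otherwise use $E_s^2\le4B^2s$. This proves (3.4). QED.

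The next theorem shows that no other estimate does better than (3.2). It applies, for example, to the trigonometric and Walsh bases.

THEOREM 3.2. *Assume that $\mu$ is a probability measure, $\phi_0=1$, $M\ge5$ and $|\phi_j|\le B$ for $j<M$. Fix $n$ and any sequence $\{a_k\}$ as in (1.4). There are $M-1$ processes satisfying (1.3) and (1.4), with marginal densities $1+\vartheta\phi_j$, $1\le j<M$, that have the following property. For any estimates $\tilde\theta_i$ based on $X_1,\dots,X_n$, at least one of these processes gives*

$$\mathrm P\Big(\max_{i<M}|\tilde\theta_i-\theta_i|\ge\frac{\min\{1,R_n(\log eM)\}}{256B}\Big)\ge\frac13 .\tag{3.6}$$

*The same holds for the $L^2(\mu)$ error of any density estimate.*

*Remark* 3.2. For fixed $B$, the minimax order in (3.2) over the model (1.3), (1.4) is thus $\min\{1,R_n(\log eM)\}$, for every mixing rate. For densities with two terms and $\log eM\le n/2$, the bound (3.3) is also sharp whenever $\Lambda_n/n=O(R_n(\log eM)^2)$. This covers $\Lambda<\infty$, and it covers $a_k=1/(k+1)$, the borderline rate considered in Remark 2.2 of [2].

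PROOF OF THEOREM 3.2. Put $\ell=\log eM$. Let $q$ be the least positive integer with $\Lambda_q/q\le q\ell/n$. Then $q\le n$ and $R_n(\ell)\le2q\ell/n$. If $q\ge2$, minimality gives $\Lambda_q/q\ge q\ell/(4n)$. If $q=1$, then $\Lambda_q/q=1$. In both cases

$$\Lambda_q/q\ge\min\{1,R_n(\ell)\}/8 .\tag{3.7}$$

For $L\ge1$ put

$$\lambda_L=\frac{a_{L-1}-a_L}2,\qquad \eta_L=\frac{\min(L,q)}{4Bq}.$$

Fix $j$. Independently for all $u\in\mathbb Z$ and $L\ge1$, declare the interval $\{u,\dots,u+L-1\}$ present with probability $\lambda_L/L$, and give it an independent mark with density $1+\eta_L\phi_j$. Let $U_t$ be further independent variables with law $\mu$.

Let $\xi_t$ consist of $U_t$ and the list of ages, lengths and marks of the present intervals containing $t$. The list has expected size $1/2$. The state $\xi_{t+1}$ is a function of $\xi_t$ and of fresh independent variables, so $\{\xi_t\}$ is a stationary Markov chain. Let $X_t$ be the mark of the longest present interval containing $t$, the earliest one in case of a tie. If there is none, let $X_t=U_t$.

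The expected number of present intervals containing both $0$ and $k$ is at most $\sum_{L>k}\lambda_L=a_k/2$. In $\xi_k$, replace the variables of all intervals containing both $0$ and $k$ by independent copies. The result has the same law as $\xi_k$ and is independent of $\xi_0$. It differs from $\xi_k$ with probability at most $a_k$. Hence $\alpha(k)\le a_k$.

The interval that determines $X_t$ has length greater than $k$ with probability at least $1-e^{-a_k/2}\ge a_k/4$. Consequently $X_t$ has density $1+\vartheta\phi_j$, where $\vartheta$ does not depend on $j$ and

$$\vartheta\ge\frac{\Lambda_q}{16Bq}\ge\frac{\min\{1,R_n(\ell)\}}{128B}.$$

Let $P_j$ be the law of $(X_1,\dots,X_n)$, and let $P_0$ be its law when all marks have density 1. Only the marks of present intervals meeting $\{1,\dots,n\}$ matter. A mark of length $L$ contributes at most $\eta_L^2$ to the Kullback divergence $K$. Since $B\ge1$ and $q\le n$,

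$$K(P_j,P_0)\le\sum_L(n+L)\frac{\lambda_L}L\,\eta_L^2\le\frac{2n}{16q^2}\sum_L\lambda_L\min(L,q)=\frac{n\Lambda_q}{16q^2}\le\frac\ell{16}\le\frac{\log(M-1)}8 .$$

By Fano's inequality, every rule for identifying $j$ errs, for some $j$, with probability at least $1-1/8-\log2/\log(M-1)\ge3/8$. If all coefficient errors are below $\vartheta/2$, the largest $\tilde\theta_i$ with $i\ge1$ identifies $j$. This proves (3.6). The last assertion follows from Bessel's inequality. QED.

Under summability, term-by-term selection in the manner of Kronmal and Tarter [14] can be applied to the whole infinite series, with no truncation point. The bound (3.9) below has the form familiar from Donoho and Johnstone [10].

THEOREM 3.3. *Assume (1.3), (1.4), $\Lambda<\infty$, and that $|\phi_j|\le c_j<\infty$ for all $j$. Then*

$$\mathrm E\sup_{j\ge0}\frac{\sqrt n\,|\hat\theta_j-\theta_j|}{c_j\sqrt{\log(j+2)}}\le C\Lambda .\tag{3.8}$$

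*For $K>0$ put $\tau_j=Kc_j\{\log(j+2)/n\}^{1/2}$ and $\tilde f=\sum_j\hat\theta_j1\{|\hat\theta_j|>2\tau_j\}\phi_j$. With probability at least $1-C\Lambda/K$,*

$$\int(\tilde f-f)^2d\mu\le9\sum_{j\ge0}\min(\theta_j^2,\tau_j^2).\tag{3.9}$$

*Remark* 3.3. The sum defining $\tilde f$ is finite, because $|\hat\theta_j|\le c_j$. Under (1.2), the right side of (3.9) is $O(K^2q^{1-2\gamma}n^{-1}\log q)+9\sum_{j>q}\theta_j^2$ for all $q\ge2$ at once. Thus (3.9) recovers in probability the bound of [2], up to a logarithmic factor, without a choice of $q$.

PROOF OF THEOREM 3.3. Put $g_j=\phi_j\circ H/c_j$, $L_j=\log(j+2)$, $w_j=(n/L_j)^{1/2}$ and $u_j=g_j1\{W\le w_j\}$. Then $|g_j-u_j|\le W/w_j$ and $\|u_j\|_W^2\le\Lambda$. By (2.6),

$$|G_n(g_j)|\le|G_n(u_j^\circ)|+\sqrt\Lambda\,Z_n+\sqrt{L_j}\,\{\pi_n(W)+\pi(W)\}.$$

Theorem 2.1, applied to $\pm u_j^\circ/(200w_j)$, gives

$$\mathrm P\big(|G_n(u_j^\circ)|>200\sqrt{L_j}\,(\Lambda+x)\big)\le2(j+2)^{-x}.$$

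For $x\ge2$ the sum of these bounds over $j$ is at most $C2^{-x}$. Since $\mathrm EZ_n\le8$ and $\mathrm E\pi_n(W)\le\Lambda$, (3.8) follows.

By Markov's inequality, $|\hat\theta_j-\theta_j|\le\tau_j$ holds for all $j$ with the stated probability. On this event a retained term has $|\theta_j|>\tau_j$ and a discarded term has $|\theta_j|\le3\tau_j$. This gives (3.9). QED.

## 4. Mean square properties of the bivariate density

Suppose that $(X_1,\dots,X_d)$ has a square integrable density $g=\sum_j\delta_j\psi_j$, where $\{\psi_j\}$ is an orthonormal basis of $L^2(\mu^d)$. The bivariate problem of [2] is the case $d=2$. From $n+d-1$ observations compute

$$\hat\delta_j=n^{-1}\sum_{t=1}^n\psi_j(X_t,\dots,X_{t+d-1}),$$

and define $\hat g_s$ and $\sigma_s$ as in (3.1).

THEOREM 4.1. *Assume (1.3), (1.4), $\Lambda<\infty$, and that $|\psi_j|\le B$ for $j<M$. For all $d$, $n$ and $s\le M$,*

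$$\mathrm E\int(\hat g_s-g)^2d\mu^d\le3\sigma_s^2+CB^2(\Lambda+d)\,\frac{s\log(eM/s)}n .\tag{4.1}$$

*Remark* 4.1. For products of $J$ Walsh functions in each coordinate, $B=1$ and $M=J^d$. The last term of (4.1) is then at most $Cs(\Lambda+d)\,d\log(eJ)/n$, which is polynomial in $d$.

PROOF OF THEOREM 4.1. The windows $(\xi_t,\dots,\xi_{t+d-1})$ form a stationary Markov chain. It satisfies (1.4) with the sequence $a_{(k-d+1)_+}$, whose sum is $\Lambda+d-1$. Apply (3.4). QED.

## 5. Asymptotic normality

For a measurable function $g$ of the state, let $Q_g(u)=\inf\{x\ge0:\pi(|g|>x)\le u\}$, and put

$$\|g\|_a^2=\sum_{k\ge0}\int_0^{a_k}Q_g^2(u)\,du .$$

For a class $\mathcal F$, let $N_{[\,]}(\varepsilon)$ be the least number of pairs of measurable functions $l\le u$, with $\|u-l\|_a\le\varepsilon$, such that each member of $\mathcal F$ lies between the functions of some pair.

THEOREM 5.1. *Let $\{\xi_t\}$ be a stationary Markov chain satisfying (1.4) with $\Lambda<\infty$. Assume that $\|g\|_a<\infty$ for all $g\in\mathcal F$ and that*

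$$\int_0^1\sqrt{\log N_{[\,]}(\varepsilon)}\,d\varepsilon<\infty .\tag{5.1}$$

*Then $G_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process with covariance $\sum_{k\in\mathbb Z}\mathrm{Cov}(g(\xi_0),g'(\xi_k))$.*

*Remark* 5.1. Condition (5.1) is that of [12], with strong mixing coefficients replacing those of absolute regularity. Within the class of Markov chains, the theorem removes both the geometric rate and the extra logarithm required in [8].

Since $\|g\|_a^2\le\Lambda\sup g^2$, it covers Hölder balls of smoothness greater than $d/2$ on $[0,1]^d$. It also covers $\{\phi_j\circ H\}$ under (1.2) with $\gamma>0$, which includes the Hermite functions. In that case the whole sequence $\sqrt n(\hat\theta_j-\theta_j)$ is asymptotically normal in the supremum norm.

PROOF OF THEOREM 5.1. Doukhan, Massart and Rio [11] proved the central limit theorem for a function $g$ of a stationary strongly mixing sequence whenever $\|g\|_a<\infty$. The limiting variance is the sum of the covariances. With the Cramér–Wold device this gives the finite dimensional limits.

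For tightness we follow Ossiander's chaining [19], truncating $gW$ instead of $g$. As $0\le b_k\le1$ and $\pi(b_k)\le a_k$, we have $\pi(g^2b_k)\le\int_0^{a_k}Q_g^2$. Hence $\|g\|_W\le\|g\|_a$.

Consider $N$ functions with $\|g\|_W\le\sigma$ and $|g|W\le m$, and let $h=1+\log N$. Theorem 2.1 gives $\mathrm E\exp\{\pm\lambda G_n(g^\circ)\}\le e^{40\lambda^2\sigma^2}$ for $0<\lambda\le\sqrt n/(200m)$. By Jensen's inequality and (2.6), $\mathrm E\max|G_n(g)|\le h/\lambda+40\lambda\sigma^2+8\sigma$. Optimizing over $\lambda$,

$$\mathrm E\max|G_n(g)|\le C\big(\sigma\sqrt h+mh/\sqrt n\big).\tag{5.2}$$

Intersecting the partitions induced by brackets of sizes $2^{-1},\dots,2^{-i}$ produces nested partitions of $\mathcal F$ into $N_i$ cells. By (5.1), the numbers $h_i=1+\log N_i$ satisfy $\sum_i2^{-i}\sqrt{h_i}<\infty$. For $g\in\mathcal F$, let $g_i$ be a fixed representative of its cell at level $i$. Let $D_i$ be the pointwise minimum of the widths of the brackets defining that cell. Then $D_i\le D_{i-1}$ and $\|D_i\|_W\le2^{-i}$, and any two members of the cell differ by at most $D_i$.

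Fix $i_0<I$, and put $m_i=\sqrt n\,2^{-i}/\sqrt{h_{i+1}}$. At each state, let $\kappa$ be the first $i\in[i_0,I)$ with $D_iW>m_i$, and let $\kappa=I$ if there is none. Then

$$g-g_{i_0}=\sum_{i=i_0+1}^I(g_i-g_{i-1})1\{\kappa\ge i\}+\sum_{i=i_0}^I(g-g_i)1\{\kappa=i\}.\tag{5.3}$$

With $v_i=D_i1\{\kappa=i\}$,

$$|G_n((g-g_i)1\{\kappa=i\})|\le G_n(v_i)+2\sqrt n\,\pi(v_i).\tag{5.4}$$

Let $i>i_0$. As $g$ varies, each of $v_i$ and $(g_i-g_{i-1})1\{\kappa\ge i\}$ runs through at most $N_i$ functions. These have norm $\|\cdot\|_W$ at most $2^{1-i}$, and their products with $W$ are at most $m_{i-1}$ in modulus. By (5.2), each family contributes at most $C2^{-i}\sqrt{h_i}$. For $i<I$,

$$\sqrt n\,\pi(v_i)\le\sqrt n\,\|D_i\|_W^2/m_i\le2^{-i}\sqrt{h_{i+1}},$$

while $\sqrt n\,\pi(v_I)\le\sqrt n\,2^{-I}$.

For $i=i_0$, the expected maximum of the right side of (5.4) is at most

$$\frac{2\sqrt n}{m_{i_0}}\sum_{\text{cells}}\pi\big(D_{i_0}^2W\,1\{D_{i_0}W>m_{i_0}\}\big).$$

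This tends to 0 as $n\to\infty$ by dominated convergence, because $\sqrt n/m_{i_0}$ does not depend on $n$. Letting first $I\to\infty$ and then $n\to\infty$, we obtain, with outer expectation,

$$\limsup_n\mathrm E^*\sup_{g\in\mathcal F}|G_n(g-g_{i_0})|\le C\sum_{i>i_0}2^{-i}\sqrt{h_i}.$$

The right side tends to 0 as $i_0\to\infty$. The oscillation of $G_n$ within the cells of a finite partition can thus be made asymptotically as small as we please. Together with finite dimensional convergence, this proves the theorem (van der Vaart and Wellner [25], Theorems 1.5.4 and 1.5.6). QED.

## 6. Concluding remarks

(i) Let $T$ be the transition operator of the chain. Any bound $\|T^kg-\pi(g)\|_{L^2(\pi)}\le\varepsilon_k\sup|g|$ implies $\alpha(k)\le\varepsilon_k$. Weak Poincaré inequalities (Röckner and Wang [23]) give bounds of this kind, so the results apply to such chains without a minorization condition.

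(ii) The Markov property enters in (2.7) and in the operator product that proves (2.10). For a hidden Markov sequence, (1.4) concerns the underlying chain and not only the observations. Apart from Lemma 2.1, nothing is claimed here for general strongly mixing sequences.

(iii) The lower bound uses densities with two terms. When $\Lambda=\infty$, we have not determined the optimal dependence on $s$ in (3.3), or whether the term $\Lambda_n/n$ can be reduced by another estimate. No attempt has been made to optimize the numerical constants.
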